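# Depth can make the Gaussian approximation to a wide Bayesian neural network worse

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian representation learning limit of Yang et al. (2023), deep Gaussian processes have Gaussian posteriors, but neural networks do not. Yang et al. hypothesised that depth restores the accuracy of Gaussian approximations, and designed a family of leaky ReLU networks to test this. We determine how far the hypothesis holds for those networks. We take a fixed dataset with linearly independent inputs and nonzero labels, and hidden layers at least four times as wide as the output layer. For noiseless regression, we find the exact large-depth rate of the optimal objective and of every eigenvalue of the learned top-layer Gram matrix. The posterior does become Gaussian on average over layers. Nevertheless, the best Gaussian approximation can lose an amount of objective that grows linearly with depth. This happens exactly when an explicit condition on the labels holds: never for scalar or one-hot labels, but for generic regression with $m\ge2$ outputs and at least $m+2$ datapoints. With five distinct binary soft labels, the Gaussian approximation predicts an exponentially exploding Gram matrix, while the exact solution has no such growth. Finally, with noise variance $\sigma^2\le1$, the loss vanishes at depths $L\gg\sigma^{-2}$, and this threshold cannot be improved in general.

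## 1 Introduction

Infinite-width limits are useful because they replace a posterior over many neurons with a small number of tractable objects. In the Bayesian representation learning limit (Yang et al., 2023), a deep Gaussian process is described by one Gram matrix per layer, and optimizing these matrices gives a deep kernel machine (DKM). A Bayesian neural network (BNN) in the same limit needs a whole distribution per layer. The theory would be much simpler if those distributions could be taken to be Gaussian.

Yang et al. found that this fails in shallow networks. In their Appendix J, they argued that it might succeed in deep ones, because each layer then needs to move less far from its Gaussian prior. They introduced a leaky ReLU whose total nonlinearity stays fixed as depth grows, and found good agreement at depth 32.

This argument has a premise, that deep posteriors are nearly Gaussian, and a conclusion, that Gaussian approximations are therefore accurate. We show that the premise can hold while the conclusion fails by an unbounded amount.

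The cause is a rare population of neurons. A neuron whose preactivations have one sign across the training set acts linearly. The remaining neurons leak variance into directions that the likelihood is trying to suppress. An unrestricted distribution can remove these neurons at almost no cost. A Gaussian can only make them rarer, and at low noise they must be extremely rare.

## 2 Contributions

Under the assumptions in Sec. 4:

- We solve the noiseless BNN objective to leading order in depth, and show that its optimizers are nearly Gaussian in most layers (Sec. 4.1).
- We solve the Gaussian approximation, with learned means and covariances, for labels lying in an open half-space. We bound it for all other labels (Sec. 4.2).
- We characterise the labels for which the gap between the two grows linearly with depth (Sec. 4.3).
- We show that $\sigma^{-2}$ is the depth scale at which Gaussian approximations become accurate for general noisy regression (Sec. 4.4).

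## 3 Related work

The closest work is Appendix J of Yang et al. (2023), whose evidence is numerical. Their Appendix K solves the linear case. Four other lines of work are relevant.

First, Gaussian descriptions of learned features appear in Seroussi et al. (2023) and Guth et al. (2024). Non-Gaussian descriptions appear in Rubin et al. (2024) and Lauditi et al. (2025), and Papagiannouli et al. (2026) obtain related variational problems from large deviations. It is thus known that posteriors can be non-Gaussian. Our failure occurs even though they are asymptotically Gaussian in most layers.

Second, activations that approach the identity with depth were studied by Zhang et al. (2022) and Li et al. (2022). Hanin & Zlokapa (2024) and Hanin & Jiang (2026) analyse Bayesian inference in such networks. We are not aware of an earlier large-depth solution of either nonlinear variational problem considered here.

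Third, Farquhar et al. (2020) argue that depth compensates for simple approximate posteriors, while Coker et al. (2022) show that width can make them ignore the data. Both concern factorised distributions over weights. Our Gaussians are over features and have full covariance.

Fourth, collapse of features towards the span of regression targets was observed by Andriopoulos et al. (2024). Jacot (2023) relates large depth to low rank under weight decay, using the fact that ReLU is linear on the positive orthant. Our construction uses the same fact.

## 4 Results

We begin with the model. There are $P$ datapoints, with input Gram matrix $G_0$ and labels $Y\in\mathbb R^{P\times m}$. There are $L$ hidden layers, each of relative width $\nu$, while the output layer has relative width $m$. The nonlinearity of Yang et al., with effective depth $\alpha>0$, is

$$\phi(x)=Ax+B|x|,\qquad B^2=\frac{\alpha}{2L},\qquad A^2=1-B^2 .$$

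Layer $\ell$ is described by the law $Q_\ell$ of one neuron's preactivations $f\in\mathbb R^P$. Put

$$G_\ell=\mathbb E_{Q_\ell}[\phi(f)\phi(f)^T],\qquad \kappa_\ell=D_{\rm KL}\big(Q_\ell\,\|\,\mathcal N(0,G_{\ell-1})\big).$$

Up to a constant, the negative of their variational DKM objective is

$$F(Q)=\frac m2\log\det(G_L+\sigma^2I)+\frac12\operatorname{Tr}\big(Y^T(G_L+\sigma^2I)^{-1}Y\big)+\nu\sum_{\ell=1}^L\kappa_\ell .\tag{1}$$

The infimum over all laws, $F_{\rm exact}$, is their BNN problem. The infimum over Gaussians with arbitrary means and covariances is $F_{\rm Gauss}$. We call $Q$ *near-optimal* if it is within 1 of the relevant infimum. All our results concern Eq. (1), so the width limit is taken first.

**Assumptions.** The matrix $G_0$ is positive definite, no row of $Y$ is zero, and $\nu>m$. We call the labels *one-sided* if the column span of $Y$ contains a vector with all entries positive. Probability vectors are an example. If the labels are not one-sided, we also assume $\nu\ge4m$. We fix $G_0,Y,\alpha,\nu$ and take $L$ large. Constants $c,C>0$ and asymptotic notation may depend on these four quantities.

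Three integers $\rho\le r\le s$ control the answer:

- $\rho$ is the rank of $Y$.
- $r$ is $\rho$ for one-sided labels, and $\rho+1$ otherwise.
- $s$ is the number of distinct rays spanned by the rows of $Y$. Two rows share a ray if one is a positive multiple of the other.

Finally, define

$$\chi(t)=e^t-1-t,\qquad H(t)=\tfrac m2t+\tfrac\nu2\chi(t).$$

In a linear network, $H(t)$ is the net cost of multiplying one eigenvalue by $e^t$ in one layer, in a direction orthogonal to the labels. Its minimum is $H(-b)=-\gamma<0$, where

$$b=-\log(1-m/\nu),\qquad \gamma=\tfrac m2-\tfrac{\nu-m}2\,b .$$

We write $\lambda_1\ge\dots\ge\lambda_P$ for eigenvalues and $x_i=\log\lambda_i$.

### 4.1 Deep posteriors collapse to $r$ dimensions and are nearly Gaussian

Let $D(Q)=\min_M D_{\rm KL}(Q\|\mathcal N(0,M))$ measure the distance from $Q$ to the centred Gaussians.

**Theorem 1.** *Let $\sigma=0$. Then*

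$$F_{\rm exact}=-(P-r)\gamma L+O(\sqrt L).$$

*For near-optimal $Q$, we have $x_i(G_L)/L\to0$ for $i\le r$ and $x_i(G_L)/L\to-b$ for $i>r$. Moreover,*

$$\frac1L\sum_{\ell=1}^LD(Q_\ell)=O(L^{-1/2}).$$

The proof is in Appendix C. For one-sided labels, the network contracts unwanted directions as efficiently as a linear network. Otherwise it must keep one additional direction. In our construction, that direction serves as a bias.

### 4.2 Gaussian approximations can predict exploding representations

Let $a_*$ be the unique minimizer over $a\ge0$ of the strictly convex function

$$g(a)=H(2a)+(s-\rho)H(-a).$$

We have $a_*<b$. Since $g'(0)=\frac m2(2-s+\rho)$, we have $a_*>0$ exactly when $s\ge\rho+3$.

**Theorem 2.** *Let $\sigma=0$. Then*

$$\big(g(a_*)-(P-s)\gamma\big)L-o(L)\le F_{\rm Gauss}\le-(P-s)\gamma L+O(1).$$

*For one-sided labels, the lower bound is attained up to $o(L)$, and every near-optimal Gaussian solution has the limits in the last column below.*

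| $\lim x_i(G_L)/L$ | Exact | Gaussian |
|---|---|---|
| $i=1$ | $0$ | $2a_*$ |
| $1<i\le\rho$ | $0$ | $0$ |
| $\rho<i\le s$ | $-b$ | $-a_*$ |
| $s<i\le P$ | $-b$ | $-b$ |

The proof is in Appendix D. Our Gaussian constructions are centred, so the theorem also holds for the ordinary DKM with the kernel induced by $\phi$.

The factor of two has a simple origin. If a positive direction has variance $R$, the fraction of Gaussian neurons with mixed signs is of order $R^{-1/2}$. Reducing their leakage to $e^{-aL}$ therefore requires $R\approx e^{2aL}$.

### 4.3 The labels determine whether the gap grows linearly

**Corollary.** *Let $\sigma=0$. If $s=r$, then $F_{\rm Gauss}-F_{\rm exact}=O(\sqrt L)$. If $s>r$, then $F_{\rm Gauss}-F_{\rm exact}=\Theta(L)$.*

Scalar labels have $s=r\in\{1,2\}$, and one-hot labels also have $s=r$. Experiments on either kind cannot reveal the linear gap. In contrast, generic labels with $m\ge2$ and $P\ge m+2$ have $s=P>r$.

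As an example, take $\nu=5$ and five distinct soft labels $(q_i,1-q_i)$. Then $F_{\rm exact}\approx-0.70L$, whereas $F_{\rm Gauss}\approx-0.03L$. In the exact solution, three eigenvalues shrink like $0.6^L$ and none grows exponentially. In the Gaussian solution, those three shrink like $0.946^L$ and the largest grows like $1.118^L$.

### 4.4 With noise, the depth threshold is $\sigma^{-2}$

**Theorem 3.** *(i) If $0<\sigma\le1$ and $L\sigma^2\ge1$, then, with $C$ independent of $\sigma$,*

$$F_{\rm Gauss}-F_{\rm exact}\le\frac{C}{\sqrt{L\sigma^2}} .$$

*(ii) Suppose the labels are one-sided. Let $\sigma$ depend on $L$ so that $T=\log\frac1{L\sigma^2}$ satisfies $T\to\infty$ and $T=o(L)$. Then*

$$F_{\rm Gauss}-F_{\rm exact}=\frac m2\min(2,s-\rho)\,T+o(T).$$

The proof is in Appendix E. Part (i) confirms the hypothesis of Yang et al., at the level of the objective, for fixed noise. Part (ii) shows that its depth requirement is necessary for one-sided labels with $s>\rho$.

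Observing each input $n$ times, with label means $Y$, replaces $\sigma^2$ by $\sigma^2/n$. For these labels, the required depth therefore grows linearly with the number of observations.

## 5 Conclusion

We found the leading large-depth behaviour of a nonlinear BNN in the Bayesian representation learning limit. Its posterior is close to Gaussian in most layers, yet imposing Gaussianity can change both the objective and the learned spectrum at leading order. Gaussian-looking feature histograms are therefore not enough to justify a Gaussian theory.

We have not treated singular input Gram matrices or a growing number of distinct inputs. For labels that are not one-sided and have $s>r$, we have determined the order of the gap but not its constant.

## Appendix A: The cost of changing the spectrum

Throughout, $|f|$ is entrywise, $\|f\|$ is the Euclidean norm, and $h$ is differential entropy. We write $t^+=\max(t,0)$ and $t^-=\min(t,0)$. The slopes of $\phi$ are $A\pm B=1+O(\eta)$, where $\eta=L^{-1/2}$.

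We need only consider finite $\kappa_\ell$. Then $Q_\ell$ has a density, finite entropy and a finite second moment $\Sigma_\ell=\mathbb E_{Q_\ell}ff^T$, and $G_\ell\succ0$. Direct calculation gives

$$\kappa_\ell=D(Q_\ell)+\tfrac12\sum_i\chi\big(x_i(G_{\ell-1}^{-1}\Sigma_\ell)\big).\tag{2}$$

Consequently,

$$e^{-1-2\kappa_\ell}G_{\ell-1}\preceq\Sigma_\ell\preceq(4\kappa_\ell+2)G_{\ell-1}.\tag{3}$$

For one layer, abbreviate $G=G_{\ell-1}$ and $G'=G_\ell$. For a set $J$ of datapoints, let $G^J$ be the principal submatrix on $J$, and let $G/J$ be its Schur complement in $G$. Let $\kappa^J$ be the KL divergence between the marginals on $J$.

**Lemma 1.** *Let $n=P-|J|$. There are real $t_1,\dots,t_n$ and $\Delta\ge0$ such that:*

*(a) $\kappa=\kappa^J+\frac12\sum_i\chi(t_i)+\Delta$ and $D(Q)\le\kappa^J+\Delta$.*

*(b) For each $j$, $\ \sum_{i\ge j}\big(x_i(G'/J)-x_i(G/J)\big)\ge\sum_{i\ge j}t_i-2\Delta-C\eta$.*

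*(c) If $J=\emptyset$, then $x_1(G')-x_1(G)\le t_1+C\eta$.*

*Proof.* Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $G'/J$, in decreasing order of eigenvalue. Let $\mathcal F_i$ consist of $f_J$ and the $u_k^Tf_{J^c}$ with $k<i$. Let $\xi_i$ be $u_i^Tf_{J^c}$, standardised by its conditional mean and variance given $\mathcal F_i$ under the prior. Taking moments and entropies under $Q$, set

$$e^{t_i}=\mathbb E\xi_i^2,\qquad \Delta_i=\tfrac12\log(2\pi e)+\tfrac12t_i-h(\xi_i\mid\mathcal F_i)\ge0,\qquad\Delta=\sum_i\Delta_i .$$

The chain rule gives the identity in (a). Now consider the centred Gaussian under which $f_J$ has its prior law and the $\xi_i$ are independent $\mathcal N(0,e^{t_i})$ variables. The divergence of $Q$ from it is $\kappa^J+\Delta$, which completes (a).

For (b), let $U=(u_j,\dots,u_n)$. Given $\mathcal F_j$, the map $U^Tf_{J^c}\mapsto U^T\phi(f_{J^c})$ is piecewise affine, with symmetric derivative at least $(A-B)I$. It is therefore injective, and it lowers entropy by at most $C\eta$. Subtracting the linear regression on $\phi(f_J)$ does not change conditional entropy. The Gaussian maximum entropy bound then gives

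$$\tfrac12\log\det\big(2\pi e\,U^T(G'/J)U\big)\ge\sum_{i\ge j}h(\xi_i\mid\mathcal F_i)+\tfrac12\log\det S-C\eta .$$

Here $S=(U^T(G/J)^{-1}U)^{-1}$ is the prior covariance of $U^Tf_{J^c}$ given $\mathcal F_j$. Interlacing gives $\log\det S\ge\sum_{i\ge j}x_i(G/J)$, proving (b).

For (c), we have $\|\phi(f)-f\|\le C\eta\|\phi(f)\|$ and $\mathbb E\|\phi(f)\|^2\le P\lambda_1(G')$. Hence

$$(1-C\eta)\lambda_1(G')\le\mathbb E(u_1^Tf)^2\le e^{t_1}\lambda_1(G).\qquad\square$$

**Lemma 2.** $\sum_i\big(x_i(G)-x_i(G')\big)^+\le2\kappa+C$.

*Proof.* On each orthant, $\phi(f)=\Lambda f$ for one of $2^P$ diagonal matrices $\Lambda$. Apply the Gibbs variational inequality to $-\frac12\phi(f)^TG'^{-1}\phi(f)$, and bound each orthant integral by the integral over $\mathbb R^P$. This gives

$$\kappa\ge-\frac P2-\log\sum_\Lambda\left(\frac{\det(G'+\Lambda G\Lambda)}{\det G'}\right)^{-1/2}.$$

For positive semidefinite matrices, $\det(M+N)\ge\prod_i(\lambda_i(M)+\lambda_i(N))$ (Fiedler, 1971). Also $\lambda_i(\Lambda G\Lambda)\ge(A-B)^2\lambda_i(G)$. Substituting proves the claim. $\square$

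If $\sum_\ell\kappa_\ell=O(L)$, then Eq. (3) and Lemma 2 give $x_i(G_\ell)=O(L)$ for all $i$ and $\ell$. We may therefore pass to subsequences on which the rescaled log-eigenvalues converge.

**Lemma 3.** *Suppose $\ell_*\le L$ and $x_i(G_{\ell_*})/L\to X_i$ for each $i$. Then*

$$\liminf\frac2L\sum_{\ell\le\ell_*}\kappa_\ell\ge\chi(X_1^+)+\sum_{i\ge2}\chi(X_i^-).$$

*Proof.* Put $Z_1=X_1^+$ and $Z_i=X_i^-$ for $i\ge2$. For $i\ge2$, the weights $-\chi'(Z_i)$ are nondecreasing and lie in $[0,1)$. A sum with these weights is thus a nonnegative combination of tail sums, with coefficients totalling less than one.

Apply Lemma 1 with $J=\emptyset$, and bound each $\chi(t_i)$ below by its tangent at $Z_i$. Using (b) for those tail sums and (c) for $i=1$,

$$2\kappa_\ell\ge\sum_i\Big[\chi(Z_i)-Z_i\chi'(Z_i)+\chi'(Z_i)\big(x_i(G_\ell)-x_i(G_{\ell-1})\big)\Big]-C\eta .$$

Sum over $\ell\le\ell_*$. The result follows because $\chi(Z_i)-Z_i\chi'(Z_i)\le0$ and $\chi'(Z_i)X_i=\chi'(Z_i)Z_i$. $\square$

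## Appendix B: Constructions

We prescribe commuting matrices $M_0,\dots,M_L$, with log-eigenvalue increments $d_{\ell,i}$ along their common eigenvectors. Suppose $\Sigma_\ell$ and $G_\ell$ both lie between $e^{-\epsilon_\ell}M_\ell$ and $e^{\epsilon_\ell}M_\ell$. Eq. (2) and the min-max principle give

$$\kappa_\ell=D(Q_\ell)+\tfrac12\sum_i\chi(d_{\ell,i}+e_{\ell,i}),\qquad|e_{\ell,i}|\le\epsilon_\ell+\epsilon_{\ell-1}.\tag{4}$$

In each construction $M_0$ is fixed, so $\epsilon_0=O(1)$.

### B.1 Removing neurons with mixed signs

Choose an $r$-dimensional subspace $V$ containing the columns of $Y$ and a positive unit vector $w$. For $0\le\beta\le b$, let $M_\ell$ have eigenvalues

- $R_\ell=R_0(1+\min(\ell,L-\ell))^8$ on $w$,
- $1$ on $V\cap w^\perp$,
- $e^{-\beta\ell}$ on $V^\perp$.

Let $Q_\ell$ be $\mathcal N(0,M_\ell)$ conditioned on all coordinates having the same sign.

Before conditioning, $f=\sqrt{R_\ell}\,\xi w+f'$, where $\xi$ is standard normal and $f'$ is independent with covariance at most $I$. Mixed signs require $\sqrt{R_\ell}|\xi|\le C\|f'\|$, which has probability $\theta_\ell=O(R_\ell^{-1/2})$. Take $R_0$ to be a large constant. Then $D(Q_\ell)\le-\log(1-\theta_\ell)$. By Cauchy–Schwarz, conditioning changes each quadratic moment $\mathbb E(u^Tf)^2$ by a relative amount $O(\sqrt{\theta_\ell})$.

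By symmetry,

$$G_\ell=\tfrac12\big((A+B)^2+(A-B)^2\big)\Sigma_\ell=\Sigma_\ell .$$

Thus $\sum_\ell\epsilon_\ell$ and $\sum_\ell D(Q_\ell)$ are bounded. So is the sum of the squared increments of $\log R_\ell$. Eq. (4) gives

$$\sum_\ell\kappa_\ell=\tfrac12(P-r)L\chi(-\beta)+O(1),\qquad cM_L\preceq G_L\preceq CM_L .\tag{5}$$

For $\sigma=0$, choosing $\beta=b$ gives

$$F_{\rm exact}\le-(P-r)\gamma L+O(1).\tag{6}$$

### B.2 Making neurons with mixed signs rare

For each label ray, form the vector whose $i$th entry is the norm of row $i$ if that row lies on the ray, and zero otherwise. These $s$ vectors are nonnegative and have disjoint supports. Their span $W$ is therefore closed under $|\cdot|$. It contains $\operatorname{col}Y$ and a positive vector, which shows that $s\ge r$.

Take $R\ge1\ge\varepsilon\ge\delta>0$. Let $M$ have the following eigenvalues on successive orthogonal complements:

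- $R$ on a positive unit vector $w\in\operatorname{col}Y$,
- $1$ on the rest of $\operatorname{col}Y$,
- $\varepsilon$ on the rest of $W$,
- $\delta$ on $W^\perp$.

If the labels are not one-sided, we allow only $R=1$, and no $w$ is needed. We claim that, for $f\sim\mathcal N(0,M)$,

$$\mathbb E\,|f|^TM^{-1}|f|\le C(1+R^{-1/2}/\varepsilon).\tag{7}$$

Let $f_W$ be the projection of $f$ on $W$. The vector $|f|-|f_W|$ has mean squared norm at most $P\delta$, so it contributes $O(1)$. If $R=1$, the claim now follows from $|f_W|\in W$.

Otherwise, write $f_W=\sqrt R\,\xi w+f'$ and $|f_W|=\operatorname{sign}(\xi)f_W+e$. The first term contributes $O(1)$. The remainder satisfies $e\in W$ and $\|e\|\le2\|f'\|$, and it vanishes unless $\sqrt R|\xi|\le C\|f'\|$. Hence $\mathbb E\|e\|^2\le CR^{-1/2}$, proving Eq. (7).

For $Q_\ell=\mathcal N(0,M_\ell)$, we have $G_\ell=A^2M_\ell+B^2\mathbb E|f||f|^T$. So Eq. (4) applies with

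$$\epsilon_\ell=O\big((1+R_\ell^{-1/2}/\varepsilon_\ell)/L\big).\tag{8}$$

For $\sigma=0$ and $0\le a\le b$, take $(R_\ell,\varepsilon_\ell,\delta_\ell)=(e^{2a\ell},e^{-a\ell},e^{-b\ell})$. Then $\epsilon_\ell=O(1/L)$ for $\ell\ge1$, and

$$F_{\rm Gauss}\le\big(g(a)-(P-s)\gamma\big)L+O(1).\tag{9}$$

This holds for every such $a$ with one-sided labels, and for $a=0$ with any labels.

## Appendix C: Proof of Theorem 1

### C.1 A general lower bound

Let $\tau=\operatorname{Tr}(Y^TG_L^{-1}Y)$, so that $G_L\succeq YY^T/\tau$. Fix $J$, and let $j_0=\rho-\operatorname{rank}Y_J$. Schur complements are monotone, so the top $j_0$ eigenvalues of $G_L/J$ are at least $c/\tau$. Apply Lemma 1(b) to the remaining eigenvalues and sum over layers. Since $\det G_L=\det G_L^J\det(G_L/J)$,

$$\begin{aligned}F\ge{}&\frac\tau2-C\log(2+\tau)+\frac m2\log\det G_L^J-C\sqrt L\\&+\sum_\ell\Big[\nu\kappa_\ell^J+(\nu-m)\Delta_\ell+\frac\nu2\sum_{i\le j_0}\chi(t_{\ell,i})+\sum_{i>j_0}H(t_{\ell,i})\Big].\end{aligned}\tag{10}$$

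Use this first with $J=\emptyset$ and with $\nu$ replaced by $(\nu+m)/2$. It gives $F\ge\tau/4+\frac{\nu-m}2\sum_\ell\kappa_\ell-CL$. By Eqs. (6) and (9), near-optimal solutions of either problem therefore satisfy

$$\tau=O(L),\qquad\sum_\ell\kappa_\ell=O(L).\tag{11}$$

For one-sided labels we keep $J=\emptyset$. Otherwise, Gordan's alternative gives a nonzero $z\ge0$ with $Y^Tz=0$. Choose $z$ with minimal support, and let $J$ be that support. Then $\operatorname{rank}Y_J=|J|-1$, because a second independent relation could be used to shrink the support. In both cases, exactly $P-r$ indices satisfy $i>j_0$.

### C.2 A positive relation between labels cannot be exploited

**Lemma 4.** *In the second case, if $\tau=O(L)$, then $\log\det G_L^J\ge-7\sum_\ell\kappa_\ell^J-O(\sqrt L)$.*

*Proof.* Since $\phi$ acts entrywise, the datapoints in $J$ form a network of their own. We restrict to it and drop the superscript. Normalise $z$, whose entries are now all positive. We have $G_L\succeq YY^T/\tau$, and the kernel of $YY^T$ is spanned by $z$. Taking the Schur complement of the $z$ direction gives

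$$\log\det G_L\ge\log(z^TG_Lz)-O(\log L).$$

Set $z_L=z$. Given $z_\ell$, let $z_{\ell-1}$ minimize $u^TG_{\ell-1}u$ over the box $(A-B)z_\ell\le u\le(A+B)z_\ell$. All entries of all $z_\ell$ are at least $e^{-O(\sqrt L)}$. Put $v_\ell=z_\ell^TG_\ell z_\ell$.

*Step 1: the change in one layer.* By optimality, $u^TG_{\ell-1}z_{\ell-1}\ge v_{\ell-1}$ throughout the box. Under the prior, write

$$f=\xi\,G_{\ell-1}z_{\ell-1}/\sqrt{v_{\ell-1}}+f',$$

with $\xi$ standard normal and independent of $f'$. The gradient of $z_\ell^T\phi$ lies in the box, so $z_\ell^T\phi(f)$ increases in $\xi$ with slope at least $\sqrt{v_{\ell-1}}$. Its prior density is thus at most $(2\pi v_{\ell-1})^{-1/2}$. Under $Q_\ell$, its entropy is at most $\frac12\log(2\pi ev_\ell)$. Data processing gives

$$\log v_\ell\ge\log v_{\ell-1}-2\kappa_\ell-1.\tag{12}$$

Also, $\chi(t)\ge t-0.4$ for all $t$. Applying Eq. (2) to the first coordinate gives

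$$\log(G_\ell)_{11}\le\log(G_{\ell-1})_{11}+2\kappa_\ell+0.4+C\eta.\tag{13}$$

*Step 2: a cheap layer resets $v_\ell$.* Suppose $\kappa_j\le\frac12$. For $\epsilon>0$, consider the event

$$E=\big\{|z_j^T\phi(f)|\le\epsilon B(z_j)_1(G_{j-1})_{11}^{1/2}\big\}.$$

We have $\phi(f)+\phi(-f)=2B|f|$. So if both $f$ and $-f$ lie in $E$, then $|f_1|\le\epsilon(G_{j-1})_{11}^{1/2}$, which has prior probability at most $\epsilon$. By symmetry, $E$ has prior probability at most $(1+\epsilon)/2$.

Because $\frac12<\log2$, data processing forces $Q_j(E)\le1-\epsilon$ for a sufficiently small absolute constant $\epsilon$. Hence $v_j\ge\epsilon^3B^2(z_j)_1^2(G_{j-1})_{11}$. With Eq. (13), this gives

$$\log v_j\ge\log(G_j)_{11}-O(\sqrt L).$$

The same inequality holds for $j=0$, as $G_0\succ0$.

*Step 3.* Let $j$ be the last layer with $\kappa_j\le\frac12$, or $0$ if there is none. Step 2 and Eqs. (12)–(13) give

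$$\log v_L\ge\log(G_L)_{11}-\sum_{\ell>j}(4\kappa_\ell+1.4)-O(\sqrt L).$$

Finally, $(G_L)_{11}\ge c/L$, and $1.4<3\kappa_\ell$ for $\ell>j$. $\square$

### C.3 Completing the proof

If $J\neq\emptyset$, insert Lemma 4 into Eq. (10) and use $\nu\ge4m>7m/2$. In both cases,

$$F+(P-r)\gamma L\ge c\sum_\ell\Big[\kappa_\ell^J+\Delta_\ell+\sum_{i\le j_0}\chi(t_{\ell,i})+\sum_{i>j_0}\big(H(t_{\ell,i})+\gamma\big)\Big]-C\sqrt L .$$

Every summand is nonnegative. Together with Eq. (6), this gives the value of $F_{\rm exact}$. It also shows that the sum is $O(\sqrt L)$ for near-optimal $Q$. The bound on $\sum_\ell D(Q_\ell)$ follows from Lemma 1(a).

It remains to find the spectrum. Put $k=P-r$. For $i>j_0$, Jensen's inequality and strict convexity of $H$ show that the layer average of $t_{\ell,i}$ tends to $-b$. As the average of $H(t_{\ell,i})$ tends to $H(-b)$, the average of $\chi(t_{\ell,i})$ tends to $\chi(-b)$. Thus $\frac2L\sum_\ell\kappa_\ell\to k\chi(-b)$.

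Subtracting this KL cost from $F$, and using Lemma 4 if $J\ne\emptyset$, shows that the bottom $k$ log-eigenvalues of $G_L/J$ sum to at most $-kbL+o(L)$. The same holds for $G_L$ by interlacing, since $(G_L/J)^{-1}$ is a principal submatrix of $G_L^{-1}$.

Any subsequential limits $X_i$ of $x_i(G_L)/L$ therefore satisfy

$$\sum_{i>r}X_i\le-kb,\qquad\chi(X_1^+)+\sum_{i\ge2}\chi(X_i^-)\le k\chi(-b),$$

where the second inequality is Lemma 3. The function $t\mapsto\chi(t^-)$ is convex, and is strictly convex and decreasing for $t<0$. This forces $X_i=-b$ for $i>r$. It also forces $X_1\le0$ and $X_i\ge0$ for $2\le i\le r$. Eq. (11) gives $X_1\ge0$, so $X_1=\dots=X_r=0$. $\square$

## Appendix D: Proof of Theorem 2 and the corollary

### D.1 Gaussian neurons must leak variance

The next proof isolates one kink at a time, as in the kernel eigenvalue bounds of Oymak & Soltanolkotabi (2020).

**Lemma 5.** *Let $f$ be a centred Gaussian in $\mathbb R^s$, with $s\ge2$. Suppose $\mathbb Ef_i^2\le R$ and $\mathbb E(f_i-tf_j)^2\ge\delta^2>0$ for all $i\ne j$ and $t\in\mathbb R$. Then $\mathbb E|f||f|^T\succeq c_s\delta^3R^{-1/2}I$.*

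*Proof.* Write $f_j=v_j^T\zeta$ with $\zeta$ standard normal. Fix $i$, and decompose $\zeta=tv_i/\|v_i\|+\zeta^\perp$. The sine of the angle between $v_i$ and any other $v_j$ is at least $\delta/\|v_i\|$. Put $\theta=\delta/(s\|v_i\|)\le1$.

By a union bound, with probability at least $1-\sqrt{2/\pi}$ we have $|v_j^T\zeta^\perp|>\theta\|v_j\|$ for all $j\ne i$. On this event, for $|t|\le\theta$, the function $u^T|f|$ equals $u_i\|v_i\||t|$ plus an affine function of $t$. The squared $L^2[-\theta,\theta]$ distance from $|t|$ to the affine functions is $\theta^3/6$. Hence

$$\mathbb E(u^T|f|)^2\ge cu_i^2\|v_i\|^2\theta^3\ge cs^{-3}u_i^2\delta^3R^{-1/2}.$$

Choose $i$ to maximize $u_i^2$. $\square$

Learned means can evade this bound, but the next lemma shows that they cannot do so for long. Select one datapoint on each label ray. For selected $i\ne j$, with standard basis vectors $e_i,e_j$, define

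$$d_\pm(M)=\min_{t\ge0}\big((e_i\mp te_j)^TM(e_i\mp te_j)\big)^{1/2}.$$

**Lemma 6.** *Let $s\ge2$, and let $T\to\infty$ with $T\le L$. Suppose all $Q_\ell$ are Gaussian and $\sum_\ell\kappa_\ell=O(T)$. Suppose that, for all selected pairs,*

$$d_+(G_L)\ge e^{-o(T)},\qquad d_-(G_L)+B(G_L)_{ii}^{1/2}\ge e^{-o(T)}.\tag{14}$$

*Then some layer $\ell_*=L-o(T)$ satisfies*

$$x_1(G_{\ell_*})\ge-o(T),\qquad x_s(G_{\ell_*})\ge-\log L-\tfrac12x_1(G_{\ell_*})-o(T).$$

*Proof.* Call a layer *mild* if $\kappa_\ell\le\frac14\log T$. Only $O(T/\log T)$ layers are not mild. We can therefore choose $\ell_*=L-o(T)$ with both $\ell_*-1$ and $\ell_*$ mild.

*Step 1: propagating Eq. (14) backwards.* The map $\phi$ is positively homogeneous and 2-Lipschitz, and $\phi(x)+\phi(-x)=2B|x|$. Hence

$$d_+(G_\ell)\le2d_+(\Sigma_\ell),\qquad d_-(G_\ell)\le2d_-(\Sigma_\ell)+2B(\Sigma_\ell)_{ii}^{1/2}.$$

By Eq. (3), each quantity in Eq. (14) grows by a factor of at most $4\sqrt{4\kappa_\ell+2}$ per layer. Over $o(T)$ layers with total KL cost $O(T)$, concavity of the logarithm bounds the product by $e^{o(T)}$. So Eq. (14) also holds for $G_{\ell_*-1}$.

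*Step 2: removing the mean.* Let $Q_\ell=\mathcal N(\mu,S)$ be mild, and put $q=\mu^TS^{-1}\mu$. Since $D(Q_\ell)=\frac12\log(1+q)$, we have $1+q\le\sqrt T$. Therefore $\Sigma_\ell/\sqrt T\preceq S\preceq\Sigma_\ell$. The density of $Q_\ell$ is at least $2^{-P/2}e^{-q}$ times that of $\mathcal N(0,S/2)$, so

$$G_\ell\succeq e^{-o(T)}B^2\,\mathbb E_{\mathcal N(0,S)}|f||f|^T.\tag{15}$$

*Step 3.* At layer $\ell_*-1$, Eq. (15) gives $d_-(G_{\ell_*-1})\ge e^{-o(T)}B(G_{\ell_*-1})_{ii}^{1/2}$. Together with Step 1, this shows that both $d_\pm(G_{\ell_*-1})$ are at least $e^{-o(T)}$.

At layer $\ell_*$, Eq. (3) gives $S\succeq G_{\ell_*-1}/(eT)$. Lemma 5 thus applies to the selected coordinates, with $\delta=e^{-o(T)}$ and $R=C\lambda_1(G_{\ell_*})$. The inequality $R\ge\delta^2$ gives the first claim. Eq. (15) and interlacing give the second. $\square$

### D.2 The optimal Gaussian rate

Take a near-optimal Gaussian solution. By Eq. (11), $G_L\succeq cYY^T/L$, so Lemma 6 applies with $T=L$. If $s=1$, take $\ell_*=L$ instead.

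Along a subsequence, let $X_i$ and $X_i^*$ be the limits of $x_i(G_L)/L$ and $x_i(G_{\ell_*})/L$. Write $X_1^*=2a$. We know that

$$a\ge0,\qquad X_i^*\ge-a\quad(i\le s),\qquad X_i\ge0\quad(i\le\rho).$$

Apply Lemma 3 up to layer $\ell_*$, and Lemma 2 to the remaining $o(L)$ layers:

$$\liminf\frac FL\ge\sum_i\Big[\frac m2X_i+\frac\nu2(X_i^*-X_i)^+\Big]+\frac\nu2\Big[\chi(2a)+\sum_{i\ge2}\chi\big((X_i^*)^-\big)\Big].$$

As $\nu>m$, the $i$th term of the first sum is at least $\frac m2X_i^*$, with equality only if $X_i=X_i^*$. Use this for $i=1$ and $i>\rho$, and discard the nonnegative terms with $1<i\le\rho$. We obtain

$$\begin{aligned}\liminf\frac FL&\ge H(2a)+\sum_{i>\rho}H\big((X_i^*)^-\big)\\&\ge H(2a)+(s-\rho)H(-\min(a,b))-(P-s)\gamma\\&\ge g(a_*)-(P-s)\gamma .\end{aligned}$$

Eq. (9) supplies the upper bounds. For one-sided labels, every inequality above must then be an equality. This forces $a=a_*$ and gives the values in the table. $\square$

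### D.3 The corollary

Theorems 1 and 2 give

$$\big(g(a_*)+(s-r)\gamma\big)L-o(L)\le F_{\rm Gauss}-F_{\rm exact}\le(s-r)\gamma L+O(\sqrt L).$$

The gap is nonnegative, so this settles $s=r$. For $s>r$, write

$$g(a)+(s-r)\gamma=\big[H(2a)+(r-\rho)H(-a)\big]+(s-r)\big[H(-a)+\gamma\big].$$

The first bracket is at least $ma/2$, because $H(t)\ge mt/2$ and $r-\rho\le1$. The second is nonnegative, and is positive at $a=0$. The sum is therefore positive at $a_*$. $\square$

## Appendix E: Proof of Theorem 3

### E.1 Above the threshold

The likelihood part of Eq. (1) is minimized over positive semidefinite matrices by $G^\circ$, the positive part of $YY^T/m-\sigma^2I$. Its value there is a lower bound on $F_{\rm exact}$. Put $j=\sigma\sqrt L\ge1$, and take $Q_\ell=\mathcal N(0,\Sigma_\ell)$ with

$$\Sigma_\ell=(1-\omega_\ell)G^\circ+\omega_\ell G_0,\qquad\omega_\ell=\frac{L-\ell+j}{L+j}.$$

Both $\Sigma_\ell$ and $G_{\ell-1}$ are at least $c\,\omega_\ell I$, and they differ by $O(1/L)$ in norm. Eq. (2) gives $\kappa_\ell\le C(L-\ell+j)^{-2}$, so $\sum_\ell\kappa_\ell\le C/j$.

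We also have $\|G_L-G^\circ\|\le Cj/L$ and $G_L\succeq cG^\circ$. Every $G$ on the segment between these two matrices satisfies $YY^T\preceq C(G+\sigma^2I)$. The gradient of the likelihood part on this segment is therefore $O(\sigma^{-2})$. Thus

$$F_{\rm Gauss}-F_{\rm exact}\le\frac Cj+\frac{Cj}{L\sigma^2}=\frac{2C}{\sqrt{L\sigma^2}} .$$

### E.2 Below the threshold

Let $\tau=\operatorname{Tr}(Y^T(G_L+\sigma^2I)^{-1}Y)$ and $\lambda_i=\lambda_i(G_L)$. Define the excess $\mathcal E=F-\frac m2(P-\rho)\log\sigma^2$. Then

$$\mathcal E=\frac\tau2+\frac m2\sum_{i\le\rho}\log(\lambda_i+\sigma^2)+\frac m2\sum_{i>\rho}\log\Big(1+\frac{\lambda_i}{\sigma^2}\Big)+\nu\sum_\ell\kappa_\ell .\tag{16}$$

Since $G_L+\sigma^2I\succeq YY^T/\tau$,

$$\mathcal E\ge\tau/4+\nu\sum_\ell\kappa_\ell-C.\tag{17}$$

*The exact problem.* Use Eq. (5) with $\beta=(T+\log L)/L$, so that $e^{-\beta L}=\sigma^2$. This gives $\mathcal E=O(1+L\beta^2)=o(T)$. With Eq. (17), the optimal exact excess is $o(T)$.

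*The Gaussian upper bound.* Use Appendix B.2 with $\omega_\ell=(L-\ell+1)/(L+1)$, $\delta_\ell=\omega_\ell e^{-T\ell/L}$, and either

$$(R_\ell,\varepsilon_\ell)=(e^{2T\ell/L},\delta_\ell)\qquad\text{or}\qquad(R_\ell,\varepsilon_\ell)=(1,\omega_\ell).$$

In both cases Eq. (8) gives $\epsilon_\ell=O(1/(L-\ell+1))$ for $\ell\ge1$. Eq. (4) then gives $\sum_\ell\kappa_\ell=O(1+T^2/L)=o(T)$. As $\delta_L$ is of order $\sigma^2$, the two excesses are $mT+o(T)$ and $\frac m2(s-\rho)T+o(T)$.

*The Gaussian lower bound.* We may assume $s>\rho$. For a near-optimal solution, the upper bound and Eq. (17) give $\tau=O(T)$ and $\sum_\ell\kappa_\ell=O(T)$. Since $\sigma^2=o(1/T)$, we have $\lambda_\rho\ge c/T$. One-sided labels on different rays are pairwise linearly independent, so we likewise have $d_\pm(G_L)^2\ge c/T$. Hence Lemma 6 applies.

Define

$$\Theta(G)=x_1(G)+\sum_{\rho<i\le s}\big(x_i(G)-\log\sigma^2\big)^+ .$$

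Eq. (16) gives $\mathcal E\ge\frac m2\Theta(G_L)+\nu\sum_\ell\kappa_\ell-o(T)$. Lemma 2 gives $\Theta(G_L)\ge\Theta(G_{\ell_*})-2\sum_\ell\kappa_\ell-o(T)$. Writing $x=x_1(G_{\ell_*})\ge-o(T)$, and using $\nu>m$ and Lemma 6,

$$\mathcal E\ge\frac m2\Big[x+(s-\rho)\big(T-\tfrac x2\big)^+\Big]-o(T)\ge\frac m2\min(2,s-\rho)\,T-o(T).$$

This matches the better of the two constructions. $\square$
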